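\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\C{\mathcal{C}}
\def\HH{\mathcal{H}}
\def\V{\mathcal{V}}
\def\one{\mathbf{1}}
\def\conv{\operatorname{conv}}

\title{Tight Bounds on the Number of Convex Subproblems in the Lifted Penalty Approach to Chance Constrained Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lifted penalty method of Li, Jiang and Jiang treats a chance constrained program with $S$ scenarios, $m$ of which may be violated, by solving weighted convex subproblems. Without a proximal term, its inner loop can reach a stationary point with tight slack variables within $N+1$ subproblems, where $N=\binom Sm$. We determine how far this bound can be improved by algorithms that access the instance only through such subproblems, with arbitrary weights. For all large $S$ and all $1\le m<S$, the optimal worst-case number of subproblems is $\Theta(N/\sqrt{\min\{m,S-m\}})$ for deterministic algorithms and $\Theta(\sqrt N)$ for randomized algorithms. The lower bounds hold for a single linear chance constraint over a polytope, even when there is exactly one such stationary point and it solves the chance constrained program. We also construct an explicit linear instance of size polynomial in $S$ on which the lifted method, started from the uniform weights $1-m/S$, needs at least $N/2$ subproblems to find a feasible point, for all penalty and proximal parameters.
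\end{abstract}

\section{Introduction}

A chance constrained program asks for a decision that satisfies a random constraint with probability at least $1-\alpha$. Given $S$ scenarios and $m=\lfloor\alpha S\rfloor$, its sample average approximation is
\begin{equation}\label{p:saa}
\min_{x\in\X}\bigl\{f(x):\ g_s(x)\le0\text{ for at least $S-m$ indices } s\in[S]\bigr\}.
\end{equation}
We work in the convex setting of Li, Jiang and Jiang~\cite{LJJ}.

\begin{assumption}\label{ass}
The set $\X$ is compact and convex, $f$ is convex and continuously differentiable, and each $g_s$ is a maximum of finitely many such functions. Problem~\eqref{p:saa} is feasible, and $1\le m<S$.
\end{assumption}

Let $g=(g_1,\dots,g_S)$ and $\C=\{z\in[0,1]^S:\one^\top z\ge S-m\}$. For $\sigma>0$, the lifted penalty formulation of~\cite{LJJ} is
\begin{equation}\label{p:pen}
\min\bigl\{f(x)+\sigma y^\top z:\ x\in\X,\ y\ge[g(x)]_+,\ z\in\C\bigr\}.
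\end{equation}
The associated difference of convex (DC) method~\cite[Algorithms 3 and 4]{LJJ}, which we call the \emph{lifted method}, alternates between two steps. It first finds a minimizer $x^t$ of the convex subproblem
\begin{equation}\label{p:sub}
\Phi(w):=\min_{x\in\X}\bigl\{f(x)+w^\top[g(x)]_+\bigr\}
\end{equation}
with $w=\sigma z^t$. It then updates the weights by
\begin{equation}\label{eq:update}
z^{t+1}\in\arg\min_{z\in\C}\Bigl\{\sigma[g(x^t)]_+^\top z+\frac\rho2\|z-z^t\|^2\Bigr\},\qquad\rho\ge0.
\end{equation}
An outer loop increases $\sigma$. Since~\eqref{eq:update} reduces to sorting, the natural measure of cost is the number of subproblems~\eqref{p:sub}.

One motivation for the lifting is that the inner loop is finite when $\rho=0$, whatever the convex data. The proof observes that no choice of discarded scenarios is repeated. The resulting bound is of order $\binom Sm$, the cost of solving~\eqref{p:pen} globally by enumeration. We ask how much of this cost is necessary when only a stationary point is wanted.

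\subsection{Relevant Literature}

\noindent\textbf{DC Methods and Stationary Points.}
Finite termination in polyhedral DC programming is classical~\cite{PDLT}. For chance constraints, Jiang and Xie~\cite{JX} used alternating minimization on a bilinear formulation, and Wang et al.~\cite{WJKB} bounded the number of iterations a primal DC method needs to find an approximate KKT point. Recent lower bounds for individual methods concern the unconstrained DC algorithm~\cite{GT} and the active-set method~\cite{BDHM}. For explicitly given data, finding a KKT point is CLS-complete for quadratic programs over a box~\cite{FGHS} and even for bilinear polynomials~\cite{APY}. These completeness results are evidence against polynomial time, but they do not determine the number of subproblems. For smooth nonconvex functions on a square, the query complexity of approximate stationarity is settled by~\cite{Vav,BM,HZ}. We are not aware of published matching bounds for~\eqref{p:pen}.

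\medskip
\noindent\textbf{Local Search on Graphs.}
Llewellyn, Tovey and Trick~\cite{LTT} related deterministic local search to graph separators; see also~\cite{AK}, and~\cite{GKPRW} for the search for the end of a path. Aldous~\cite{Ald} introduced both the sample-then-descend algorithm and hard instances built from random walks. Aaronson~\cite{Aar} obtained lower bounds by resampling the tail of a hidden path. Zhang~\cite{Zha} proved tight bounds on the hypercube, and Dinh and Russell~\cite{DR} treated vertex-transitive graphs, with a loss that depends on the diameter and the logarithm of the size. Our algorithms and graph arguments adapt these ideas.

Lower bounds for local search do not transfer directly to~\eqref{p:pen}. An algorithm may use fractional weights, which can reveal information about distant vertices, and it may output a fractional saddle point. Our main construction rules out both shortcuts within a concave value function. It borrows the idea of a forward lane next to a return lane from work on fixed points and continuous local search~\cite{HPV,HY}.

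\subsection{Summary of Contributions}

Let $N=\binom Sm$ and $k=\min\{m,S-m\}$. Stationary points are always required to have $y=[g(x)]_+$, as in~\cite[Lemma 2.8 and Theorem 2.10]{LJJ}.
\begin{itemize}
\item[(i)] For algorithms that access the instance only through~\eqref{p:sub}, and for large $S$, finding a stationary point of~\eqref{p:pen} takes $\Theta(N/\sqrt k)$ subproblems deterministically and $\Theta(\sqrt N)$ with randomization (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The constants are absolute.
\item[(ii)] The lower bounds hold for one linear chance constraint over a polytope in $[0,1]^S$, and for tolerances up to $\sigma N^{-O(1)}$. The hard instances have a unique stationary point, the same for every $\sigma>0$, and it solves~\eqref{p:saa} (Theorem~\ref{thm:unique}). Thus the difficulty comes neither from spurious stationary points nor from the choice of penalty.
\item[(iii)] On an explicit flow polytope with $O(Sk)$ arcs, the lifted method started at $(1-m/S)\one$ needs at least $N/2$ subproblems to find a feasible point, for every choice of penalty and proximal parameters (Theorem~\ref{thm:explicit}).
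\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:model} defines the model and proves the upper bounds. Section~\ref{sec:instances} constructs the hard instances, and Section~\ref{sec:lower} derives the lower bounds for arbitrary algorithms. Section~\ref{sec:conclusion} closes with open questions. Appendix~\ref{sec:prelim} collects two facts about Johnson graphs.

\medskip
\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $r=S-m$ and $\HH=\{z\in\C:\one^\top z=r\}$. We put $u=z$ if $r\le m$ and $u=\one-z$ otherwise, and regard $u$ and $z$ as two coordinate vectors of the same point. Then $\HH=\{u\in[0,1]^S:\one^\top u=k\}$, and we identify its $N$ vertices with the $k$-subsets of $[S]$. In the Johnson graph $J(n,k)$, two $k$-subsets of $[n]$ are adjacent if they differ by one exchange. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Complexity Model and Upper Bounds}\label{sec:model}

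This section fixes the solution concept and the access model, and then gives algorithms that attain the optimal orders.

\begin{definition}[Stationary pair]
Let $\varepsilon\ge0$. A pair $(x,z)\in\X\times\C$ is $\varepsilon$-stationary if, with $y=[g(x)]_+$,
\begin{equation}\label{eq:stat}
f(x)+\sigma y^\top z\le\Phi(\sigma z)+\varepsilon,
\qquad
\sigma y^\top z\le\sigma y^\top z'+\varepsilon\quad\forall z'\in\C.
\end{equation}
It is stationary if this holds with $\varepsilon=0$.
\end{definition}

The feasible set of~\eqref{p:pen} is a product of a convex set in $(x,y)$ and $\C$. Hence a pair is stationary exactly when $(x,[g(x)]_+,z)$ is a stationary point of~\eqref{p:pen}. For $\varepsilon>0$, convexity of $f$ shows that the $\varepsilon$-stationarity of~\cite{LJJ} implies~\eqref{eq:stat}, so our lower bounds apply to that notion as well. The requirement $y=[g(x)]_+$ is essential: without it, every vertex of $\HH$ can be made stationary by inflating the slacks of the discarded scenarios.

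An algorithm is given $S$, $m$ and $\sigma$. In one \emph{call}, it chooses any $w\in\R^S_+$ and receives a minimizer $x$ of~\eqref{p:sub}, together with $f(x)$ and $g(x)$. It has no other access to the instance, and all other computation is free. It must be correct whichever minimizers are returned. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for every $\sigma>0$, a stationary pair is found
\begin{itemize}
\item[(a)] within $N+1$ calls by the lifted method with fixed $\sigma$ and $\rho=0$, if~\eqref{eq:update} selects vertices of $\HH$;
\item[(b)] within $3\sqrt N+2$ calls by a randomized algorithm;
\item[(c)] within $O(N/\sqrt k)$ calls by a deterministic algorithm.
\end{itemize}
\end{theorem}

\begin{proof}
For a vertex $v$ of $\HH$ with weight vector $z$, let $\varphi(v)=\Phi(\sigma z)$. Suppose that a call at $v$ returns $x$, and let $y=[g(x)]_+$. Since $y\ge0$, the minimum of $y^\top z'$ over $\C$ is attained at a vertex of $\HH$. Any vertex $v'$ with $y^\top z'<y^\top z$ satisfies
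\[
\varphi(v')\le f(x)+\sigma y^\top z'<\varphi(v).
\]
If $(x,z)$ is not stationary, such a vertex exists. One can even be chosen adjacent to $v$, by exchanging a kept scenario with a discarded scenario of smaller violation. We denote this neighbor by $v^+$.

\smallskip
\noindent\textbf{(a).} After the first step, the method visits vertices with strictly decreasing values until it finds a stationary pair.

\smallskip
\noindent\textbf{(b).} As in~\cite{Ald}, call $\lceil2\sqrt N\rceil$ independent uniform vertices and run the method in (a) from the best one. With probability at least $1-e^{-2}$, fewer than $\lceil\sqrt N\rceil$ vertices have a smaller value than this one.

\smallskip
\noindent\textbf{(c).} We use the separator scheme of~\cite{LTT}. Let $h=\lfloor\log_3k\rfloor$, and take disjoint blocks $K_1,\dots,K_h\subseteq[S]$ with $|K_i|=\lfloor S/3^i\rfloor$. Let $\mu_i$ be an integer median of $\mathrm{Bin}(|K_i|,k/S)$. The algorithm stops as soon as a call gives a stationary pair.

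Call one vertex, and let $U_0$ be the set of all vertices. In round $i\in[h]$, call every uncalled vertex of
\[
Z_i=\{v\in U_{i-1}:|v\cap K_i|=\mu_i\}.
\]
Let $\bar v$ be the best vertex called so far, replaced only on strict improvement. Its neighbor $\bar v^+$ is better, and so has not been called. Let $U_i$ consist of those $v\in U_{i-1}$ for which $|v\cap K_i|-\mu_i$ has the same sign as for $\bar v^+$.

We claim that $\bar v^+\in U_i$ and that every outside neighbor of $U_i$ has been called. If $\bar v$ changed in round $i$, then $\bar v\in U_{i-1}$, so its uncalled neighbor $\bar v^+$ lies in $U_{i-1}$ by induction. If it did not change, this follows from the induction hypothesis directly. In both cases $\bar v^+\notin Z_i$. The claim follows because $|v\cap K_i|$ changes by at most one along an edge. Finally, call all of $U_h$. The best vertex then lies in $U_h$ and all its neighbors have been called, so it gives a stationary pair.

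To count the calls, let a random set contain each element independently with probability $k/S\le1/2$. The largest atom of a binomial distribution with standard deviation $\varsigma$ is $\Theta(1/(1+\varsigma))$. Hence the set has size $k$, which is a mode, with probability $\Omega(k^{-1/2})$. At least $S/2$ elements lie outside the blocks, so the same event has probability $O(k^{-1/2})$ given the elements chosen within the blocks. An event $E$ determined by the blocks therefore holds for $O(N\Pr(E))$ of the $k$-sets. The block counts are independent, and the $i$th has variance at least $k/(4\cdot3^i)$. For every sequence of signs, we obtain
\[
|Z_i|=O\bigl(N2^{-i}\sqrt{3^i/k}\bigr),\qquad |U_h|=O(N2^{-h})=O(N/\sqrt k).
\]
Since $\sqrt3<2$, the total is $O(N/\sqrt k)$.
\end{proof}

\section{Instances with a Unique Stationary Pair}\label{sec:instances}

In this section, we turn an arbitrary simple path in a facet of $\HH$ into an instance whose only stationary pair lies at the end of the path. Let $S\ge3$. The facet $\{u_S=0\}$ has graph $J(S-1,k)$, with
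\[
N'=\binom{S-1}{k}\ge\frac N2
\]
vertices. Fix $v_0=[k-1]\cup\{S\}$ and $v_1=[k]$, and let $v_1,\dots,v_T$ be any simple path in $J(S-1,k)$, where $T\ge1$.

\subsection{A Convex Function Attached to a Path}

For $j\in[T]$, let $a_j$ leave and $b_j$ enter in the step from $v_{j-1}$ to $v_j$. Define the affine functions
\[
D_j(u)=\sum_{s\in v_{j-1}\cap v_j}(1-u_s)+\sum_{s\notin v_{j-1}\cup v_j}u_s,
\qquad q_j(u)=2j+u_{b_j},\qquad\theta(u)=u_S.
\]
For $0\le j\le T$, let $\delta_j(u)=\sum_{s\in v_j}(1-u_s)+\sum_{s\notin v_j}u_s$, which equals $\|u-v_j\|_1$ on $\HH$. Since $|u_{a_j}+u_{b_j}-1|\le D_j$ on $\HH$, we have there
\begin{equation}\label{eq:dist}
D_j\le\delta_{j-1}\le2(D_j+u_{b_j}),\qquad D_j\le\delta_j\le2(D_j+1-u_{b_j}).
\end{equation}
Moreover,
\begin{equation}\label{eq:sep}
D_i+D_j\ge1\quad\text{on $\HH$ whenever }|i-j|\ge2.
\end{equation}
Indeed, at a vertex, $D_j$ is a nonnegative integer that vanishes only at $v_{j-1}$ and $v_j$.

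We use the constants
\[
Q=2N+1,\quad M=100Q,\quad L=SM^3,\quad\eta=\frac1{16ML},\quad\gamma=\frac\eta{2S},\quad\kappa=\frac\gamma{20},
\]
none of which depends on the path. Let $\psi$ be the maximum of the following affine functions, which we call \emph{pieces}:
\begin{align*}
B&=\theta-1-\gamma\delta_0, & F_1&=6Q+q_1-MD_1,\\
F_j&=6Q+q_j-MD_j-2L\theta, & R_j&=6Q-q_j-MD_j-L\theta\qquad(2\le j\le T).
\end{align*}
The piece $B$ increases away from the facet and toward $v_0$. The pieces $F_j$ form a narrow ridge that rises along the path. The pieces $R_j$ lie between this ridge and $B$, and rise in the opposite direction. We say that $F_j$ and $R_j$ have \emph{index} $j$.

On $\HH$ we have $-2\le B\le0$ and $2j\le q_j\le2j+1\le Q$. If a piece of index $j$ has value at least $-3$ at $u\in\HH$, then
\begin{equation}\label{eq:thin}
D_j(u)\le8Q/M=0.08,\qquad\text{and}\qquad\theta(u)\le8Q/L\ \text{ if }j\ge2.
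\end{equation}
Call a piece $P$ \emph{nearly active} at $u$ if $P(u)\ge\psi(u)-1/4$. By~\eqref{eq:sep} and~\eqref{eq:thin}, the indices of nearly active pieces differ by at most one. The next lemma gives these pieces a common ascent direction at every point other than $v_T$.

\begin{lemma}\label{lem:ascent}
For every $u\in\HH$ there is $u'\in\HH$ such that every piece $P$ that is nearly active at $u$ satisfies
\[
P(u')-P(u)\ge\kappa\min\{1,\delta_T(u)\}.
\]
\end{lemma}

\begin{proof}
We call $P(u')-P(u)$ the gain of $P$. Functions without an argument are evaluated at $u$.

\smallskip
\noindent\textbf{Case 1: $B$ is not nearly active.} Let $j$ be the smallest index of a nearly active piece, and take $u'=v_j$.

If $R_i$ is nearly active, then $i\in\{j,j+1\}$ and $2q_i-L\theta=F_i-R_i\le1/4$. Thus $L\theta\ge7$, and $R_i$ gains at least $L\theta-1\ge6$.

Pieces of index $j$ are at most $6Q+2j+1$, so $\psi\le6Q+2j+5/4$. If $j<T$, then $F_{j+1}(v_j)=6Q+2j+2$, so $F_{j+1}$ gains at least $3/4$.

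By~\eqref{eq:dist}, $F_j$ gains at least $1-u_{b_j}+MD_j\ge\delta_j/2$. This suffices if $j=T$. If $j<T$ and $F_j$ is nearly active, then
\[
\tfrac14\ge F_{j+1}-F_j\ge1-MD_{j+1}-2L\theta\ge1-3L\delta_j,
\]
so the gain is at least $1/(8L)\ge\kappa$.

\smallskip
\noindent\textbf{Case 2: $B$ is nearly active, and no piece of index at least $2$ is.} Take $u'=v_0$. Since $F_1\le\psi\le1/4$ and $F_1(v_0)=6Q+2$, the piece $F_1$ gains more than one. The bound $F_1\le1/4$ also gives $\delta_0\ge D_1\ge6Q/M$. Hence $B$ gains at least $\gamma\delta_0\ge0.06\gamma\ge\kappa$.

\smallskip
\noindent\textbf{Case 3: $B$ and some piece of index at least $2$ are nearly active.} Again $\psi\le1/4$. Let $j\ge2$ be the largest index of a nearly active piece, and put $v=v_{j-1}$. For $P\ne B$, let $\tilde P$ be $P$ without its term $-L\theta$ or $-2L\theta$, and let $\tilde F_1=F_1$. We first show that
\begin{equation}\label{eq:back}
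\tilde P(v)-\tilde P(u)\ge\frac1{4M}\qquad\text{for every nearly active }P\ne B.
\end{equation}
If $L\theta\le2Q+1$, then $\tilde P(u)\le4Q+9/4$ and $\tilde P(v)\ge5Q$, which gives~\eqref{eq:back} because $Q\ge7$.

Suppose that $L\theta>2Q+1$. Then $F_i<R_i-1$ for all $i\ge2$. Hence $R_j$ is nearly active, and the only other candidate is $R_{j-1}$, or $F_1$ if $j=2$. This candidate exceeds $R_j$ by at least $1-MD_{j-1}$, so $MD_{j-1}\ge3/4$. By~\eqref{eq:dist},
\[
\tilde R_j(v)-\tilde R_j(u)=u_{b_j}+MD_j\ge\frac{\delta_{j-1}}2\ge\frac{D_{j-1}}2\ge\frac3{8M}.
\]
If $j\ge3$, then $\tilde R_{j-1}(v)=\tilde R_j(v)+1$ and $\tilde R_{j-1}(u)\le\tilde R_j(u)+1/4$. If $j=2$, then $F_1(v)\ge6Q$ and $F_1(u)\le1/4$. This proves~\eqref{eq:back}.

Now let $\theta'=\theta+\eta$, which is at most $9Q/L$ by~\eqref{eq:thin}. Take $u'=(1-\theta')v+\theta'v_0$, so that $u'_S=\theta'$. Each $\tilde P$ varies by at most $MS$ over $\HH$. Every nearly active $P\ne B$ therefore gains at least
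\[
\frac1{4M}-\theta'MS-2L\eta\ge\frac{0.25-0.09-0.125}{M}\ge\kappa.
\]
The piece $B$ gains at least $\eta-\gamma S=\eta/2\ge\kappa$.
\end{proof}

\subsection{The Chance Constrained Program}

We now realize $\psi$ through the subproblem~\eqref{p:sub}. Put
\[
\zeta=\frac1{4L},\qquad\Lambda=40SL^2,\qquad\omega=\frac1{4\Lambda},\qquad\tau=\frac1{100SL}.
\]
We call the $2S$ functions $\Lambda(z_s-1-\zeta)$ and $\Lambda(-z_s-\zeta)$ \emph{walls}. Each piece or wall $P$ is an affine function of $z\in\R^S$. On the hyperplane $\one^\top z=r$, it equals $p^\top z$, where $p=\nabla_zP+(P|_{z=0}/r)\one$. The coefficients and the constant term of a piece are at most $3L$ in absolute value, so $\|p\|_\infty\le6L$. For a wall, $\|p\|_\infty\le2\Lambda$. Define
\begin{equation}\label{eq:xP}
x_P=\tau(\one-\omega p)\in[\tau/2,3\tau/2]^S,\qquad\text{so that}\qquad x_P^\top z=\tau(r-\omega P)\ \text{ on }\HH.
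\end{equation}
Let $z^*$ be the weight vector of $v_T$, and let $x^*=\one-z^*$. Let $\V_0$ consist of $x^*$ and the vectors $x_P$ of all pieces. Let $\V_1$ consist of $\V_0$, the vectors of the walls, and the \emph{decoys}, which are the vectors in $\{0,\frac12,1\}^S$ with at most $r-1$ zeros. For $\V\in\{\V_0,\V_1\}$, consider the instance
\begin{equation}\label{p:hard}
\X=\conv\V\subseteq[0,1]^S,\qquad f=0,\qquad g_s(x)=x_s\quad(s\in[S]).
\end{equation}
It has the single linear chance constraint $\xi^\top x\le0$, with the unit vectors as scenarios.

Walls and decoys are needed only in Section~\ref{sec:lower}. They never minimize $x^\top z$ for $z\in\HH$: walls are at most $-10SL$ there, and decoys have $x^\top z\ge1/2$, whereas $x_B^\top z\le3\tau S/2$.

\begin{theorem}\label{thm:unique}
For every $\sigma>0$, instance~\eqref{p:hard} has the following properties.
\begin{itemize}
\item[(a)] If $x^*$ minimizes $x^\top z$ over $\X$ for some $z\in\HH$, then $F_T$ is the only piece attaining $\psi$ at $z$.
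\item[(b)] The only stationary pair is $(x^*,z^*)$, and $x^*$ solves Problem~\eqref{p:saa}.
\item[(c)] Let $\varepsilon_0=\tau^2\omega^2\kappa/(40S)$. If $(x,z)$ is $\sigma\varepsilon_0$-stationary, then $\|rz/(\one^\top z)-z^*\|_1<1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $f=0$, we may take $\sigma=1$, and $\Phi$ is positively homogeneous. Also $[g(x)]_+=x$ on $\X$. Consequently, if $(x,z)$ is $\varepsilon$-stationary, it remains so when $z$ is scaled down to $rz/(\one^\top z)\in\HH$.

\smallskip
\noindent\textbf{(a).} We have $\delta_T/2=(x^*)^\top z\le3\tau S/2$, so $\delta_T\le0.03/L$. Hence
\[
F_T\ge6Q+2T+1-3L\delta_T>6Q+2T.
\]
All other pieces are at most $6Q+2T-1$.

\smallskip
\noindent\textbf{(b).} The pair $(x^*,z^*)$ is stationary because $(x^*)^\top z^*=0$. The point $x^*$ has $r$ zeros, so it is feasible and therefore optimal.

Let $(x,z)$ be stationary with $z\in\HH\setminus\{z^*\}$. Then $x$ is a convex combination of elements of $\V$ that minimize the inner product with $z$. If $x^*$ is not such a minimizer, these elements are vectors of pieces attaining $\psi$. By Lemma~\ref{lem:ascent} and~\eqref{eq:xP}, a single $z'\in\HH$ strictly decreases all their inner products. If $x^*$ is a minimizer, then by (a) only $x^*$ and $x_{F_T}$ can occur, and $z'=z^*$ strictly decreases both. Each case contradicts~\eqref{eq:stat}.

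Thus, in every stationary pair, $z\in\C$ is a multiple of $z^*$, which forces $z=z^*$. Every element of $\V$ other than $x^*$ has a positive inner product with $z^*$, so $x=x^*$.

\smallskip
\noindent\textbf{(c).} Suppose that $z\in\HH$ and $\delta_T\ge1/2$. Then $(x^*)^\top z\ge1/4$ and $\Phi(z)=\tau(r-\omega\psi)$. Apart from the vectors of nearly active pieces, every element of $\V$ has inner product at least $\Phi(z)+\tau\omega/4$ with $z$. Write $x$ as a convex combination of $\V$, and let $\mu$ be the total weight of these other elements. The first inequality in~\eqref{eq:stat} gives
\[
\mu\le\frac{4\varepsilon_0}{\tau\omega}=\frac{\tau\omega\kappa}{10S}.
\]
For the point $z'$ of Lemma~\ref{lem:ascent},
\[
x^\top(z-z')\ge(1-\mu)\frac{\tau\omega\kappa}2-\mu S\ge0.35\,\tau\omega\kappa>\varepsilon_0.
\]
This contradicts the second inequality in~\eqref{eq:stat}.
\end{proof}

\subsection{An Explicit Instance for the Lifted Method}

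For a suitable Hamiltonian path, $\conv\V_0$ is a linear image of a small polytope. This gives an exponential example with a short description.

\begin{theorem}\label{thm:explicit}
For all $S\ge3$ and $1\le m<S$, there is an instance of~\eqref{p:saa} in which $f=0$, $\X$ is the unit-flow polytope of an acyclic network with $O(Sk)$ arcs, and each $g_s$ is linear with rational coefficients of $O(\log N)$ bits, such that the following statements hold.
\begin{itemize}
\item[(a)] For every $\sigma>0$ there is exactly one stationary pair, and its $x$-component solves~\eqref{p:saa}.
\item[(b)] Run~\eqref{p:sub}--\eqref{eq:update} with arbitrary tie-breaking and arbitrary parameters $\sigma_t>0$ and $\rho_t\ge0$ in step $t$. From $z^0=(r/S)\one$, at least $N/2$ subproblems are needed to obtain a feasible $x^t$. From a uniformly random vertex of $\HH$, at least $(N-2)/4$ are needed in expectation.
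\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Construction and (a).} The revolving-door list $\mathcal L(n,i)$ of the $i$-subsets of $[n]$ has one entry if $i\in\{0,n\}$. Otherwise it consists of $\mathcal L(n-1,i)$, followed by the reverse of $\mathcal L(n-1,i-1)$ with $n$ added to each set. It starts with $[i]$, and consecutive sets differ by one exchange~\cite{NW}. Take $\mathcal L(S-1,k)$ as the path, so that $T=N'$.

Form a network with one node for each list $\mathcal L(n,i)$ and one for its reverse, where $0<i<n<S$ and $i\le k$. Each such list has two parts. Its node has an arc to the node of each part with at least two entries, and an arc to the sink that represents the junction of the parts. Routes from $\mathcal L(S-1,k)$ to the sink correspond bijectively to the pairs $(v_{j-1},v_j)$ with $2\le j\le T$.

Let $e_s$ denote the $s$th unit vector. The vector $(v_{j-1},v_j,e_{b_j},j)\in\R^{3S+1}$ is a sum of fixed arc labels along the corresponding route. An arc into a part adds $e_n$ to the first two components if the sets of that part contain $n$. An arc into the second part also adds the length of the first part to $j$. A junction arc contributes the two subsets of $[n]$ that meet there, the unit vector of the entering element, and the position of the second subset in the current list.

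Since $D_j(u)=k-1+(\one-v_{j-1}-v_j)^\top u$, the vectors $x_{F_j}$ and $x_{R_j}$ for $j\ge2$ are fixed affine functions of $(v_{j-1},v_j,e_{b_j},j)$. Use one copy of the network for each of these two functions. Apply the linear part to the labels, and place the constant part on an arc from a common source. Add three source--sink arcs labeled $x_B$, $x_{F_1}$ and $x^*$. Let $g$ map a unit flow to the flow-weighted sum of the labels. By path decomposition, $g(\X)=\conv\V_0$. The size bounds hold because $S\le N$.

Only the flow on the arc labeled $x^*$ is mapped to $x^*$, since every other route has a positive inner product with $z^*$. Thus (a) follows from Theorem~\ref{thm:unique}(b).

\smallskip
\noindent\textbf{(b).} We identify a flow with its image. For $z^t\in\HH$, let $j_t$ be the largest index of a piece attaining $\psi$ at $z^t$, or $0$ if only $B$ does. Suppose that $j_t<T$. By Theorem~\ref{thm:unique}(a), $x^t$ is a convex combination of vectors of pieces attaining $\psi$. All its entries are positive, so it is infeasible.

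Positivity also gives $z^{t+1}\in\HH$. This is clear if $\rho_t=0$. If $\rho_t>0$ and $\one^\top z^{t+1}>r$, then $z^{t+1}$ is the projection of $z^t-\sigma_tx^t/\rho_t$ onto $[0,1]^S$. It is then at most $z^t$, a contradiction.

By~\eqref{eq:update}, $(x^t)^\top z^{t+1}\le(x^t)^\top z^t$. Hence some piece $P$ attaining $\psi$ at $u^t$ satisfies
\begin{equation}\label{eq:mono}
\psi(u^{t+1})\ge P(u^{t+1})\ge\psi(u^t)\ge-2.
\end{equation}
If $P\ne B$, then~\eqref{eq:sep} and~\eqref{eq:thin} give $j_{t+1}\le j_t+1$.

Suppose first that $u^0_S\ge1/S$, as holds for $z^0=(r/S)\one$ and for vertices outside the facet. Then $j_0\le1$ by~\eqref{eq:thin}. If $P=B$ in~\eqref{eq:mono}, then $B(u^{t+1})\ge\psi(u^0)\ge B(u^0)$. Thus $u^{t+1}_S\ge1/S-\gamma S>8Q/L$, and $j_{t+1}\le1$. By induction, $j_t\le t+1$ and $x^t$ is infeasible for all $t\le T-2$. At least $T\ge N/2$ subproblems are needed.

If the start is $v_i$ with $i\in[T]$, then $j_0\le i+1$ and $\psi$ stays positive, so $P\ne B$ throughout. At least $T-i$ subproblems are needed. The average over all vertices is therefore at least $(T-1)/2\ge(N-2)/4$.
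\end{proof}

Theorem~\ref{thm:explicit}(b) covers the complete method~\cite[Algorithm 4]{LJJ}, with any initial penalty, growth factor and inner stopping rule, because that method passes its current weights from one penalty level to the next.

\section{Lower Bounds for Arbitrary Algorithms}\label{sec:lower}

In this section, the path is hidden and $\X=\conv\V_1$. We first show that a subproblem reveals only one vertex of information about the path. We then bound the number of vertices that must be examined.

\subsection{From Subproblems to Path Search}

In \emph{path search}, an algorithm must output the last vertex of an unknown simple path $v_1,\dots,v_T$ in $J(S-1,k)$, where $v_1=[k]$. A \emph{query} names a vertex. The answer says whether it lies on the path and, if so, gives its position and its neighbors on the path.

\begin{lemma}\label{lem:local}
For every $c\in\R^S$, a minimizer of $c^\top x$ over $\conv\V_1$ can be computed with at most one query.
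\end{lemma}

\begin{proof}
Assume $c\ne0$. Sort its entries, breaking ties by index, and let $z(c)$ be the indicator vector of the $r$ largest. Query this vertex if it lies in the facet. The decoys and the vectors of $B$, $F_1$ and the walls do not depend on the path. The answer determines the vectors of all pieces of index $j\ge2$ for which $z(c)$ is $v_{j-1}$ or $v_j$. It also determines $x^*$ if $z(c)=z^*$. We show that these known vectors include a minimizer.

Suppose that $x^*$ is a minimizer and $z(c)\ne z^*$. Let $\Sigma=[c]_+^\top x^*$. Then $\Sigma$ is at least the sum of the $m$ smallest entries of $[c]_+$. It is also at least the $r$th largest entry, because $z(c)$ has a one where $z^*$ has a zero. If $I$ indexes the $r-1$ largest entries, it follows that $\sum_{s\notin I}[c_s]_+\le2\Sigma$. Let $x_s=1$ if $c_s<0$, let $x_s=0$ for the remaining $s\in I$, and let $x_s=1/2$ otherwise. This decoy is also a minimizer, since
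\[
c^\top x\le\Sigma+\sum_{s:c_s<0}c_s\le c^\top x^*.
\]

Next suppose that $x_P$ is a minimizer, where $P$ has index $j\ge2$ and coefficient vector $p$. By~\eqref{eq:xP}, $p^\top c$ is at least the corresponding product for $B$ and for every wall. Also $p^\top c\le6L\|c\|_1$.

If $\one^\top c\le0$, then $c_s\le-\|c\|_1/(2S)$ for some $s$. The wall $\Lambda(-z_s-\zeta)$ then has product at least $\Lambda\|c\|_1/(2S)>6L\|c\|_1$, which is impossible. We may therefore rescale $c$ so that $\one^\top c=r$, and evaluate all functions at $z=c$.

Let $e$ be the largest distance of an entry of $c$ from $[0,1]$. If $e\ge2\zeta$, then some wall is at least $\Lambda e/2=20SL^2e$, while $P\le6LS(1+e)\le18SL^2e$. Hence $e<2\zeta$. It follows that
\[
-2\le B\le P\le7Q+2-MD_j,
\]
so $D_j\le0.08$. Each summand of $D_j$ is at least $-2\zeta$, so their absolute values sum to at most $0.08+4\zeta S<0.1$.

Outside $\{a_j,b_j\}$, the vector $c$ is thus within $0.1$ in $\ell_1$-distance of the common part of the weight vectors of $v_{j-1}$ and $v_j$. Consequently, $c_{a_j}+c_{b_j}\in[0.9,1.1]$. The larger of these two entries is at least $0.45$, and the smaller is at most $0.55$. Therefore $z(c)$ is $v_{j-1}$ or $v_j$, and $x_P$ is known.
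\end{proof}

\subsection{Path Search on the Johnson Graph}

The deterministic bound uses the largest-component adversary of~\cite{LTT,GKPRW}.

\begin{proposition}\label{prop:det}
For large $S$, deterministic path search requires $\Omega(N'/\sqrt k)$ queries.
\end{proposition}

\begin{proof}
The adversary keeps a component $U$ of the graph with the queried vertices removed, and a simple path from $v_1$ that meets $U$ only in its last vertex $h$. Initially, $U$ is the whole graph and $h=v_1$. Queries outside $U$ are answered according to the current path.

For a query $v\in U$, let $U'$ be a largest component of $U\setminus\{v\}$. If $h\in U'$, the adversary answers that $v$ is off the path. Otherwise, it extends the path from $h$ to $v$ within $U\setminus U'$, continues to a neighbor of $v$ in $U'$, and answers accordingly. It then replaces $U$ by $U'$. Earlier answers remain valid. While $|U|\ge2$, the path may end either at $h$ or at a neighbor of $h$ in $U$, so the algorithm cannot stop.

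Consider the first time that $|U|\le N'/2$, and let $Z$ be the set of queried vertices. All components of the graph without $Z$ then have size at most $N'/2$. If $|Z|\le N'/4$, some union of components has size between $N'/4$ and $N'/2$. Its outside neighbors lie in $Z$, so Lemma~\ref{lem:iso} gives $|Z|=\Omega(N'/\sqrt k)$.
\end{proof}

For randomized algorithms, we resample the tail of a random walk, as in~\cite{Aar}. A second-moment estimate for the expected visits of the new tail avoids losing any factor that depends on $S$.

\begin{proposition}\label{prop:rand}
For large $S$, randomized path search with success probability $2/3$ requires $\Omega(\sqrt{N'})$ queries.
\end{proposition}

\begin{proof}
Let $A$ be the transition matrix of simple random walk on $J(S-1,k)$, and let $\beta=O(1)$ be as in Lemma~\ref{lem:spec}. Sums over $\lambda$ run over the eigenvalues of $A$ other than $1$, with multiplicity. By vertex transitivity, each diagonal entry of a polynomial in $A$ equals its trace divided by $N'$. In particular, $\sum_\lambda\lambda^2/N'\le1/(S-2)$, since the degree is at least $S-2$.

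Let $\ell=\lfloor\sqrt{N'}/10\rfloor$, and let $W=(W_0,\dots,W_\ell)$ be a walk from $v_1$. The hidden path is obtained by erasing loops in chronological order, and it ends at $W_\ell$. By fixing the random choices of the algorithm, we obtain a deterministic algorithm that succeeds with probability at least $2/3$ over $W$. At the cost of one more query, we make it query its output. Let $q$ bound its number of queries, and let $\mathcal Q(W)$ be the set of queried vertices. We may assume $q\le\ell$.

Choose $J$ uniformly from $\{0,\dots,\ell-1\}$. Let $W'$ agree with $W$ up to time $J$ and continue independently. The two walks are exchangeable. Call $\{W_J,\dots,W_\ell\}$ the \emph{tail} of $W$, and say that $J$ \emph{cuts} $W$ if $W_i\ne W_{i'}$ whenever $i\le J<i'$.

If $J$ cuts both walks, both hidden paths begin with the loop erasure of $(W_0,\dots,W_J)$, and their answers agree outside the two tails. Suppose also that $\mathcal Q(W)$ misses the tail of $W'$ and that $\mathcal Q(W')$ misses the tail of $W$. A query made in both runs then lies in neither tail, so the runs coincide by induction. Hence $W_\ell\notin\mathcal Q(W)$, and the algorithm fails on $W$. It follows that
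\begin{equation}\label{eq:hybrid}
\tfrac23\le2\Pr\{J\text{ does not cut }W\}+2\Pr\{\mathcal Q(W)\text{ meets the tail of }W'\}.
\end{equation}

Given $J$, at most $t$ pairs $i\le J<i'$ have $i'-i=t$. By the Cauchy--Schwarz inequality, the first probability is at most
\[
\sum_{t=1}^{\ell}t\,\frac{\operatorname{tr}A^t}{N'}
\le\frac{\ell^2}{N'}+\frac1{N'}\sum_\lambda\frac{|\lambda|}{(1-|\lambda|)^2}
\le0.01+\sqrt{\frac\beta{S-2}}.
\]

For the second probability, let $\Pi=\one\one^\top/N'$, which is a polynomial in $A$. Put $\Gamma=\sum_{t=0}^\ell(A^t-\Pi)$ and $G(v)=\sum_{j=0}^{\ell-1}\Gamma(W_j,v)$. Given $W$, the probability is at most
\[
\frac1\ell\sum_{v\in\mathcal Q(W)}\sum_{j=0}^{\ell-1}\sum_{t=0}^\ell A^t(W_j,v)
\le\frac{q(\ell+1)}{N'}+\frac{\sqrt q\,\|G\|_2}{\ell}.
\]
Moreover,
\[
\mathbb E\|G\|_2^2=\sum_{j,j'}\mathbb E\,\Gamma^2(W_j,W_{j'})
=\sum_{j,j'}\frac{\operatorname{tr}(A^{|j-j'|}\Gamma^2)}{N'}
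\le\frac{2\ell}{N'}\sum_\lambda(1-|\lambda|)^{-3}\le2\beta\ell.
\]
The second probability is thus at most $0.02+\sqrt{2\beta q/\ell}$. For large $S$, inequality~\eqref{eq:hybrid} forces $\sqrt{2\beta q/\ell}\ge1/4$, that is, $q\ge\ell/(32\beta)$.
\end{proof}

We can now match parts (b) and (c) of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,c_2,S_0>0$ with the following property. Let $S\ge S_0$, $1\le m<S$, $\sigma>0$ and $0\le\varepsilon\le\sigma N^{-c_2}$. To find an $\varepsilon$-stationary pair in the model of Section~\ref{sec:model},
\begin{itemize}
\item[(a)] every deterministic algorithm needs at least $c_1N/\sqrt k$ calls in the worst case;
\item[(b)] every randomized algorithm needs at least $c_1\sqrt N$ calls in the worst case.
\end{itemize}
This holds even if $f=0$, $g_s(x)=x_s$, $\X\subseteq[0,1]^S$ is a polytope, the stationary pair is unique and solves~\eqref{p:saa}, and a call may minimize an arbitrary linear function over $\X$.
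\end{theorem}

\begin{proof}
Since $3\le S\le N$, we have $\varepsilon_0\ge N^{-c_2}$ for an absolute constant $c_2$. Given a hidden path, run the algorithm on instance~\eqref{p:hard} with $\V=\V_1$. By Theorem~\ref{thm:unique}(b), this instance satisfies Assumption~\ref{ass} and has the listed properties. Each subproblem minimizes a linear function over $\X$, so Lemma~\ref{lem:local} answers it with at most one query. By Theorem~\ref{thm:unique}(c), rescaling and rounding the output weights gives $v_T$. Propositions~\ref{prop:det} and~\ref{prop:rand}, together with $N'\ge N/2$, complete the proof.
\end{proof}

Three comments clarify the scope of Theorem~\ref{thm:lower}.
\begin{itemize}
\item[(i)] The weights in a call are unrestricted. The bounds therefore cover extrapolation, line searches in $z$, restarts, scenario-dependent penalties and adaptive penalty schedules.
\item[(ii)] The theorem concerns access through subproblems, and the hidden polytopes may have exponentially long descriptions. It gives no bound for algorithms that read an explicit description of $\X$. Theorem~\ref{thm:explicit} has a short description, but concerns only the lifted method.
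\item[(iii)] For fixed $\alpha$, the admissible tolerance is exponentially small in $S$ relative to the range of $\sigma g$. We do not determine the complexity at coarser tolerances.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

The finite termination bound of the lifted method is attained up to a constant factor by linear instances of polynomial size. Among algorithms that use the same subproblems, a deterministic method can save a factor of order $\sqrt{\min\{m,S-m\}}$ and no more. Randomization reduces the count to order $\binom Sm^{1/2}$, and it is optimal to sample starting points and run the lifted method once from the best of them. Two questions remain open here: the joint dependence on $S$ and a coarse tolerance, and the complexity when the dimension of $x$ is fixed.

\appendix
\section{Preliminaries on Johnson Graphs}\label{sec:prelim}

Section~\ref{sec:lower} uses a published isoperimetric inequality and a consequence of the known spectrum.

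\begin{lemma}[Christofides, Ellis and Keevash~\cite{CEK}]\label{lem:iso}
There is an absolute constant $c_0>0$ such that, for $1\le k<n$, every set of $a\binom nk$ vertices of $J(n,k)$ has at least
\[
c_0\sqrt{\frac n{k(n-k)}}\;a(1-a)\binom nk
\]
neighbors outside the set.
\end{lemma}

\begin{lemma}\label{lem:spec}
Let $n\ge4$ and $1\le k<n$. The eigenvalues of simple random walk on $J(n,k)$, counted with multiplicity, satisfy
\[
\beta:=\binom nk^{-1}\sum_{\lambda\ne1}(1-|\lambda|)^{-4}=O(1).
\]
\end{lemma}

\begin{proof}
By taking complements, assume $k\le n/2$. By~\cite[Section 9.1]{BCN}, the eigenvalues are
\[
\lambda_i=1-\frac{i(n+1-i)}{k(n-k)},\qquad0\le i\le k,
\]
with multiplicities $\binom ni-\binom n{i-1}$. We have $1-\lambda_i\ge i/k$ and $\lambda_i\ge-1/(n-k)\ge-1/2$. Hence $1-|\lambda_i|\ge\min\{1/2,i/k\}$, and
\[
\beta\le16+k^4\binom n{\lfloor k/2\rfloor}\Big/\binom nk
=16+k^4\prod_{i=\lfloor k/2\rfloor+1}^{k}\frac i{n-i+1}.
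\]
Every factor of the product is at most one, and those with $i\le3k/4$ are at most $3/5$. Thus $\beta\le16+k^4(3/5)^{k/4-1}=O(1)$.
\end{proof}

\end{document}
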